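\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\LTR}{\mathrm{LTR}}
\newcommand{\NTD}{\mathrm{NTD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Price of Closed-Form Tucker Rank Reduction\\ for Non-Negative Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is lost when the best low-rank approximation of a non-negative tensor in KL divergence is replaced by the closed formula of Legendre Tucker rank reduction (LTR). Let $\gamma(x)=-\log(1-x)-x$. First, LTR with $K$ well-chosen blocks per mode exceeds the error of the globally optimal non-negative Tucker decomposition of rank $r$ by at most $(1+o(1))\,\gamma(K^{-1/(r-1)})$ per mode, and this law is sharp. The term $o(1)$ vanishes as $r\to\infty$, uniformly in $K$ and in the input. The same law gives the optimal cost of degrading a channel with $r$ inputs to $K$ outputs. Second, up to an absolute constant, the bound holds against \emph{every} non-negative tensor of Tucker rank $r$, even if its factors are signed. For this we prove that every $m$-dimensional convex family of distributions is covered by $(C/\varepsilon)^{m/2}$ KL balls of radius $\varepsilon\le1$, with an absolute constant $C$.
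\end{abstract}

\section{Introduction}

Low-rank approximation is a standard way to summarize a tensor. For the least squares error, the truncated higher-order SVD is a direct method whose error can be compared with the optimum on every input~\cite{hosvd}. For counts and probabilities the natural cost is the Kullback--Leibler (KL) divergence. The best rank-$1$ approximation is then the product of the marginals~\cite{huang}, while higher ranks are usually treated by non-negative Tucker decomposition (NTD), using iterative local optimization~\cite{kim,leplat}.

Ghalamkari and Sugiyama~\cite{gs} proposed a direct method for this cost, \emph{Legendre Tucker rank reduction} (LTR). It projects the input onto a \emph{bingo space}, in which the slices along each mode form blocks of proportional slices, and the projection has a closed formula. They pointed out that bingo spaces form a smaller search space than that of NTD, and yet observed competitive errors in experiments. This raises a basic question: \emph{how far can the best bingo space be from the best low-rank tensor?} Guarantees for tensor clustering~\cite{jegelka} do not answer it, since they compare one block structure with another.

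In this paper, we answer the question for all orders, sizes and ranks. With $K$ blocks per mode and a competitor of rank $r$, the price of the closed formula is governed by
\begin{align}\label{eq:gamma}
\gamma_{r,K}=\gamma\bigl(K^{-1/(r-1)}\bigr),\qquad \gamma(x)=-\log(1-x)-x=\sum_{j\ge2}\frac{x^j}{j}.
\end{align}
Against NTD, the worst-case price per mode is $(1+o(1))\gamma_{r,K}$ as $r\to\infty$, uniformly in $K$. Against arbitrary non-negative tensors of Tucker rank $r$, which is the problem formulated in~\cite{gs}, it is $\gamma_{r,K}$ up to absolute constants.

The closest earlier results concern channel degrading, that is, reducing one mode of a matrix with $r$ columns. There the power law $K^{-2/(r-1)}$ for fixed $r$ is due to Tal~\cite{tal} and to Kartowsky and Tal~\cite{kt}, whose lower and upper constants are of order $1/r$ and $r^3$. Further bounds were obtained in~\cite{bhatt} and, through KL coverings of the simplex, in~\cite{tang}. The constants in all the upper bounds known to us grow with $r$. Our result shows that the constant in this power law tends to $1/2$. It also covers $K\le e^{O(r)}$, where the power law no longer describes the cost, as well as arbitrary inputs and signed factors.

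The key step is to view rank reduction as quantization of an $m$-flat subspace, that is, a convex family of distributions~\cite{amari}, and to find a measure that gives enough mass to \emph{every} KL ball. For NTD the family is an image of a simplex, and we build the measure from a $1$-stable law. For signed factors the family may have arbitrarily many vertices and facets, and we use its equilibrium measure from pluripotential theory.

Our results have two limitations. They describe the best bingo space and how to obtain a good one from a given low-rank tensor, but they do not give a polynomial-time algorithm for finding it from the input alone. Also, the constant for signed factors is not sharp.

\section{The Price of the Closed Formula}

\subsection{Problem setup and notation}

We write $[n]=\{1,\dots,n\}$ and denote by $\Sx_r$ the simplex of probability vectors in $\R^r$. Logarithms are natural. The input $\cP\in\R_{\ge0}^{I_1\times\dots\times I_d}$, $d\ge2$, is normalized to have sum $1$ and is regarded as the law of $X=(X_1,\dots,X_d)$. Zero entries are allowed. We delete zero slices, so each marginal $s^{(k)}_i=\Pr(X_k=i)$ is positive. All approximations are normalized as well, and $D(\cP;\cQ)=\sum_i\cP_i\log(\cP_i/\cQ_i)$.

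A tensor has Tucker rank at most $\mathbf r=(r_1,\dots,r_d)$ if and only if it can be written as
\begin{align}\label{eq:tucker}
\cQ=\cG\times_1A_1\times_2\dots\times_dA_d,\qquad \cG\in\R^{r_1\times\dots\times r_d},\quad A_k\in\R^{I_k\times r_k}.
\end{align}
Let $\OPT_{\mathbf r}(\cP)$ be the infimum of $D(\cP;\cQ)$ over all such $\cQ\ge0$. Let $\NTD_{\mathbf r}(\cP)\ge\OPT_{\mathbf r}(\cP)$ be the infimum when $\cG$ and all $A_k$ must also be non-negative.

\begin{definition}[Bingo space]
For maps $c_k:[I_k]\to[K_k]$, the bingo space $\mathcal B_c$ consists of the normalized non-negative tensors of the form $\cQ_{i_1,\dots,i_d}=\cG_{c_1(i_1),\dots,c_d(i_d)}\prod_ka^{(k)}_{i_k}$ with non-negative $\cG$ and $a^{(k)}$.
\end{definition}

When the blocks $c_k^{-1}(j)$ are intervals, the positive tensors in $\mathcal B_c$ are those that obey the bingo rule of~\cite{gs}. We allow the indices to be reordered. This does not affect ranks, and Appendix~\ref{app:remarks} shows that it is necessary.

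Put $\hat X_k=c_k(X_k)$. A tensor in $\mathcal B_c$ is a joint law of block labels times one conditional law per mode. By Gibbs' inequality, the $m$-projection of $\cP$ onto $\mathcal B_c$ and its error are
\begin{align}
\cP^c_{i_1,\dots,i_d}&=\Pr\bigl(\hat X_1=c_1(i_1),\dots,\hat X_d=c_d(i_d)\bigr)\prod_{k=1}^d\Pr\bigl(X_k=i_k\mid \hat X_k=c_k(i_k)\bigr),\label{eq:ltr}\\
D(\cP;\cP^c)&=\sum_{k=1}^dH(X_k\mid\hat X_k)-H(X\mid\hat X).\label{eq:error}
\end{align}
By LTR we mean this projection. It is obtained by applying the rank-$1$ formula to each block of rows of the mode-$k$ expansion, for $k=1,\dots,d$ in turn. For $d=2$ it is also the formula of information-theoretic co-clustering~\cite{dhillon}. For $\mathbf K=(K_1,\dots,K_d)$ we set
\[
\LTR_{\mathbf K}(\cP)=\min_cD(\cP;\cP^c).
\]
We write $K_k=\infty$ when mode $k$ is left unreduced, and put $\gamma_{r,\infty}=0$.

\subsection{The rounding procedure and its guarantee}\label{sec:round}

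Given a competitor $\cQ\ge0$ as in~\eqref{eq:tucker}, we choose the blocks by performing two steps for each reduced mode $k$.

\medskip
\noindent\textbf{Step 1:} Write the mode-$k$ expansion of the current $\cQ$ as $A_kB$. Let $\cM$ be the set of probability vectors of the form $aB$, where $a\in\R^{r_k}$ for signed factors and $a\in\R^{r_k}_{\ge0}$ for NTD. Choose codewords $w_j=a_jB\in\cM$, $j\in[K_k]$, as in Section~\ref{sec:theory}.

\medskip
\noindent\textbf{Step 2:} Let $p_i$ be the normalized $i$th row of the mode-$k$ expansion of $\cP$. Let $c_k(i)$ be an index $j$ that minimizes $D(p_i;w_j)$, and replace row $i$ of $A_k$ by $s_i^{(k)}a_{c_k(i)}$.

\medskip
\noindent The output is the tensor $\cP^c$ in~\eqref{eq:ltr}.

\begin{theorem}[Price of the closed formula]\label{thm:main}
There are an absolute constant $C$ and positive numbers $\delta_r\to0$ with the following properties. For every $d\ge2$, every $\cP$, and all $r_k\ge2$ and $2\le K_k\le\infty$,
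\begin{align}
\LTR_{\mathbf K}(\cP)&\le\NTD_{\mathbf r}(\cP)+\sum_{k=1}^d(1+\delta_{r_k})\,\gamma_{r_k,K_k},\label{eq:mainA}\\
\LTR_{\mathbf K}(\cP)&\le\OPT_{\mathbf r}(\cP)+C\sum_{k=1}^d\gamma_{r_k,K_k}.\label{eq:mainB}
\end{align}
Conversely, as $\cP$ ranges over the $d$th-order tensors of all sizes that are sums of $r\ge2$ non-negative rank-$1$ tensors,
\begin{align}\label{eq:mainC}
\sup_{\cP}\LTR_{\mathbf K}(\cP)\ge\frac1{1+\delta_r}\sum_{k=1}^{d-1}\gamma_{r,K_k}.
\end{align}
\end{theorem}

The tensors in~\eqref{eq:mainC} have $\NTD=\OPT=0$ at rank $(r,\dots,r)$. Hence \eqref{eq:mainA} and~\eqref{eq:mainC} agree asymptotically if the last mode is unreduced, and agree within the factor $d/(d-1)$ if all $K_k$ are equal.

The law has three regimes. If $\log K=o(r)$, then $\gamma_{r,K}=\log(r/\log K)-1+o(1)$. The rank-$1$ approximation of a tensor in~\eqref{eq:mainC} has error $\sum_{k\ge2}I(X_k;X_1,\dots,X_{k-1})\le(d-1)\log r$. So for $K$ polynomial in $r$, even the best bingo space may remove only a vanishing fraction of the rank-$1$ error. If $K=b^{r-1}$, the price is the constant $\gamma(1/b)$, about $0.193$ for $b=2$ and $0.038$ for $b=4$. If $K^{1/r}\to\infty$, then $\gamma_{r,K}\sim\frac12K^{-2/(r-1)}$.

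\section{Theoretical Analysis}\label{sec:theory}

We reduce Theorem~\ref{thm:main} to a quantization problem and then bound its value from both sides. The propositions are proved in Appendix~\ref{app:proofs}.

\subsection{Rank reduction as quantization of $m$-flat subspaces}

The rows of $\cP$ need not lie in the family $\cM$ of Step~1. To handle arbitrary rows we use a divergence that depends only on the shape of $\cM$. It is the analogue for convex sets of the measured relative entropy of quantum states.

\begin{definition}[Measured divergence]
Let $\cM$ be a compact convex set of finite dimension. A \emph{measurement} is a finite family $(\ell_y)$ of non-negative affine functions on $\cM$ with sum $1$. Put
\[
D_\cM(u;w)=\sup_{(\ell_y)}\sum_y\ell_y(u)\log\frac{\ell_y(u)}{\ell_y(w)},\qquad
q(\cM,K)=\sup_\mu\inf_{w_1,\dots,w_K\in\cM}\E_{u\sim\mu}\min_jD_\cM(u;w_j),
\]
where $\mu$ ranges over finitely supported distributions on $\cM$. Finally, put
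\[
\Delta^+(r,K)=q(\Sx_r,K),\qquad \Delta(r,K)=\sup_{\dim\cM\le r-1}q(\cM,K),
\]
with the value $0$ for $K=\infty$.
\end{definition}

Measurements can be pulled back along affine maps, so $q$ does not increase when $\cM$ is replaced by an affine image. The data processing inequality gives $D_{\Sx_r}=D$. Since the best codeword for a group of distributions is their mean,
\begin{align}\label{eq:degrade}
\Delta^+(r,K)=\sup_{(Z,Y)}\ \min_{c}\ \bigl[I(Z;Y)-I(Z;c(Y))\bigr],
\end{align}
where $Z\in[r]$, $Y$ takes finitely many values, and $c$ takes at most $K$ values. This is the optimal degrading cost of~\cite{kt}.

The next inequality rests on the optimality condition familiar from log-optimal portfolios~\cite{cover}.

\begin{proposition}[Rounding a maximizer]\label{prop:row}
Let $f_y$ be finitely many non-negative affine functions on $\cM$, and let $p_y>0$ have sum $1$. Suppose that $L(w)=\sum_yp_y\log f_y(w)$ attains a finite maximum at $u$. Then $L(w)\ge L(u)-D_\cM(u;w)$ for all $w\in\cM$.
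\end{proposition}

\begin{proposition}[Tensors and quantization]\label{prop:reduce}
For every $\cP$,
\[
\LTR_{\mathbf K}(\cP)\le\NTD_{\mathbf r}(\cP)+\sum_k\Delta^+(r_k,K_k),\qquad
\LTR_{\mathbf K}(\cP)\le\OPT_{\mathbf r}(\cP)+\sum_k\Delta(r_k,K_k).
\]
The supremum in~\eqref{eq:mainC} is at least $\sum_{k<d}\Delta^+(r,K_k)$.
\end{proposition}

\subsection{Lower bound from the tree function}

The tree function identity $\sum_{n\ge0}n^n(te^{-t})^n/n!=1/(1-t)$ holds for $0\le t<1$, with $0^0=1$~\cite{corless}. Substituting $t=1-x$ shows where $\gamma$ comes from:
\begin{align}\label{eq:tree}
\sum_{n\ge0}\frac{(n/e)^n}{n!}\,e^{-n\gamma(x)}=\frac1x\qquad(0<x<1).
\end{align}
Our hard inputs are empirical distributions drawn from Shtarkov's normalized maximum likelihood law~\cite{shtarkov}. Its normalizing constants are known to be generated by the $r$th power of this series~\cite{sw}.

\begin{proposition}[Lower bound]\label{prop:lower}
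For all $r,K\ge2$,
\[
\Delta^+(r,K)\ge\Bigl(1-\frac1r\Bigr)\,\gamma\Bigl((K\sqrt r)^{-1/(r-1)}\Bigr).
\]
\end{proposition}

\subsection{Covering an arbitrary $m$-flat subspace}\label{sec:cover}

When $K$ is small, uniformly random codewords suffice.

\begin{proposition}[Few blocks]\label{prop:few}
There is an absolute constant $C_1$ such that, for all $r,K\ge2$,
\[
\Delta(r,K)\le\log\Bigl(1+\frac{C_1(r-1)}{\log K}\Bigr).
\]
\end{proposition}

When $K$ is large, the codewords must concentrate near the boundary of $\cM$, at a rate that depends on its shape. Let $\cM\subset\R^m$ have non-empty interior. In the following, $\ell$ ranges over all affine functions that are non-negative on $\cM$, and $\dot\ell$ is the linear part of $\ell$. For $w,z\in\cM$ define
\begin{align}\label{eq:ball}
B(w,z)=\bigl\{h\in\R^m:\dot\ell(h)^2\le\ell(w)\ell(z)\text{ for all }\ell\bigr\},\qquad B(w)=\bigcup_{z\in\cM}B(w,z).
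\end{align}
For fixed $w$, the pairs $(h,z)$ with $h\in B(w,z)$ form a compact convex set. Hence $B(w)$ is compact, convex and symmetric. Minimizing each $\ell$ along the ellipse
\[
t\longmapsto\frac{w+z}2+\frac{w-z}2\cos t+h\sin t
\]
shows that it lies in $\cM$ exactly when $h\in B(w,z)$. Thus $B(w)$ is the set of velocities at $w$ of inscribed ellipses.

We use two published results, in which $B^\circ$ denotes the polar of $B$. The first is due to Burns, Levenberg, Ma'u and R\'ev\'esz~\cite{blmr} and extends the symmetric case of Bedford and Taylor~\cite{bt}. It states that the complex Monge--Amp\`ere measure of the Siciak--Zaharjuta extremal function of $\cM$, whose total mass is $(2\pi)^m$, has density $m!\vol B(w)^\circ$ in the interior of $\cM$. We only need the consequence that
\begin{align}\label{eq:blmr}
\lambda_\cM(\mathrm dw)=\frac{m!}{(2\pi)^m}\vol B(w)^\circ\,\mathrm dw
\qquad\text{satisfies}\qquad\lambda_\cM(\operatorname{int}\cM)\le1.
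\end{align}
The second is Kuperberg's form of the Bourgain--Milman inequality~\cite{kuperberg}: every symmetric convex body $B\subset\R^m$ satisfies
\begin{align}\label{eq:bm}
\vol B\cdot\vol B^\circ\ge\pi^m/m!.
\end{align}

\begin{proposition}[KL covering of convex sets]\label{prop:cover}
Let $C_0=24000$. For every compact convex set $\cM$ of dimension $m$ and every $0<\varepsilon\le1$, there is $W\subset\cM$ with $|W|\le(C_0/\varepsilon)^{m/2}$ such that $\min_{w\in W}D_\cM(u;w)\le\varepsilon$ for all $u\in\cM$.
\end{proposition}

If $\cM$ consists of probability vectors, the coordinates form a measurement, so $W$ is also a covering for the ordinary KL divergence.

\paragraph{Relationship to approximation of convex bodies}
Dai and Prymak~\cite{dp} constructed optimal polynomial meshes using a closely related square-root metric. Their packing estimate has the corresponding exponent, with a constant depending on the dimension. Constants of the form $C^m$ were obtained for polytope approximation by Nasz\'odi, Nazarov and Ryabogin~\cite{nnr}, also by means of the volume product. Our last step, which turns a maximal disjoint family into a covering, follows the usual argument for Macbeath regions~\cite{afm}.

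\subsection{Covering the simplex with a stable law}

For the sharp constant on $\Sx_r$ we need a different measure. A suitably scaled, totally skewed $1$-stable variable $S$ satisfies $\E e^{-kS}=k^k$ for all real $k\ge0$~\cite[Proposition~1.2.12]{st}. The law $\nu$ of $V=e^{-S-1}$ therefore satisfies
\begin{align}\label{eq:moments}
\E_\nu V^k=(k/e)^k\qquad(k\ge0).
\end{align}
This stable law has been used to sketch entropies~\cite{cc}, and representations of normalized maximum likelihood as a mixture were studied in~\cite{brw}.

Fix $x\in(0,1)$ and put $\tau=e^{-\gamma(x)}$. By~\eqref{eq:tree} and~\eqref{eq:moments}, $\E_\nu e^{\tau V}=1/x$, so $xe^{\tau v}\nu(\mathrm dv)$ is a probability measure. Draw $V_1,\dots,V_r$ independently from it, and let $\lambda_x$ be the law of $(V_1,\dots,V_r)/\sum_iV_i$.

\begin{proposition}[Mass of KL balls]\label{prop:stable}
For all $r\ge2$, $x\in(0,1)$ and $u\in\Sx_r$,
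\[
\lambda_x\{w:D(u;w)\le\gamma(x)\}\ge e^{-32\sqrt r}\,x^{r-1}.
\]
\end{proposition}

\subsection{Derivation of the law}

\begin{theorem}[Optimal quantization cost]\label{thm:quant}
There are an absolute constant $C$ and positive numbers $\delta_r\to0$ such that, for all $r,K\ge2$,
\[
\frac{\gamma_{r,K}}{1+\delta_r}\le\Delta^+(r,K)\le(1+\delta_r)\gamma_{r,K},
\qquad
\Delta^+(r,K)\le\Delta(r,K)\le C\gamma_{r,K}.
\]
\end{theorem}

\begin{proof}
Put $m=r-1$, $y=(\log K)/m$ and $g(y)=\gamma(e^{-y})=\sum_{j\ge2}e^{-jy}/j$, so that $\gamma_{r,K}=g(y)$. The function $g$ is decreasing, $g(y)\ge e^{-2y}/2$, and $g(y)=\log(1/y)-1+o(1)$ as $y\to0$. It is log-convex, being a sum of exponentials. Hence $g(y+\sigma)/g(y)$ is non-decreasing in $y$ for each $\sigma>0$.

\emph{Upper bound on $\Delta$.} If $e^{2y}\ge C_0$, Proposition~\ref{prop:cover} with $\varepsilon=C_0e^{-2y}$ gives $\Delta\le2C_0g(y)$. On the remaining range $0<y<\frac12\log C_0$ the ratio $\log(1+C_1/y)/g(y)$ is bounded, so Proposition~\ref{prop:few} applies. Thus $\Delta^+\le\Delta\le Cg(y)$.

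\emph{Lower bound on $\Delta^+$.} Proposition~\ref{prop:lower}, log-convexity and $K\ge2$ give
\[
\frac{\Delta^+(r,K)}{g(y)}\ge\Bigl(1-\frac1r\Bigr)\frac{g\bigl(\log(2\sqrt r)/m\bigr)}{g\bigl((\log2)/m\bigr)}.
\]
The right-hand side is positive, does not depend on $K$, and tends to $1$.

\emph{Upper bound on $\Delta^+$.} Since $\Delta^+\le Cg(y)$, we may assume that $r$ is large. Put $y_0=r^{2/3}/m$, which tends to $0$. For $y\le y_0$, Proposition~\ref{prop:few} gives $\Delta^+\le(1+o(1))g(y)$ uniformly.

For $y>y_0$, put $\sigma=34\sqrt r/m<y_0$ and $x=e^{-(y-\sigma)}$. Fix a distribution $\mu$ on $\Sx_r$ and draw $\lceil K/2\rceil$ independent codewords from $\lambda_x$. By Proposition~\ref{prop:stable}, each is within divergence $g(y-\sigma)$ of a given $u$ with probability at least $e^{2\sqrt r}/K$. Hence some outcome misses a set of $\mu$-mass at most $\beta_r=\exp(-e^{2\sqrt r}/2)$.

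We spend the other $\lfloor K/2\rfloor$ codewords on $\mu$ conditioned on this set. As $\Delta^+(r,\lfloor K/2\rfloor)\le Cg(y-\sigma)$, we obtain
\[
\frac{\Delta^+(r,K)}{g(y)}\le(1+C\beta_r)\frac{g(y-\sigma)}{g(y)}\le(1+C\beta_r)\frac{g(y_0-\sigma)}{g(y_0)}.
\]
The last expression tends to $1$, because $y_0\to0$ and $\sigma/y_0\to0$.
\end{proof}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:reduce} and Theorem~\ref{thm:quant}.

\section{Conclusion}

We have shown that one function, $\gamma(K^{-1/(r-1)})$, measures the gap between closed-form rank reduction and optimal low-rank approximation in KL divergence. Well-chosen bingo spaces compete with every non-negative low-rank tensor, using a number of blocks that does not depend on the size of the input. For a fixed excess error, this number must be exponential in the rank in the worst case. By~\eqref{eq:degrade}, the same function gives the asymptotic cost of channel degrading. It remains open whether $\Delta(r,K)=(1+o(1))\gamma_{r,K}$ for all $K$, that is, whether signed factors are asymptotically no harder to compete with than non-negative ones. Proposition~\ref{prop:few} confirms this when $\log K=o(r)$.

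\appendix

\section{Proof of Propositions}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:row}}

All $f_y(u)$ are positive. The derivative of $L$ at $u$ in the direction $w-u$ is at most $0$, so $\sum_yp_yf_y(w)/f_y(u)\le1$ for all $w\in\cM$. Therefore the functions $\ell_y=p_yf_y/f_y(u)$, together with $\ell_*=1-\sum_y\ell_y$, form a measurement. Since $\ell_y(u)=p_y$ and $\ell_*(u)=0$,
\[
D_\cM(u;w)\ge\sum_yp_y\log\frac{f_y(u)}{f_y(w)}=L(u)-L(w).\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:reduce}}

\emph{Upper bounds.} Start from $\cQ$ with $D(\cP;\cQ)<\infty$ and consider the two steps of Section~\ref{sec:round} for mode $k$. The set $\cM$ is compact and convex, and $\dim\cM\le r_k-1$. For NTD it is the convex hull of the normalized non-zero rows of $B$, hence an affine image of $\Sx_{r_k}$.

Let $u_i$ minimize $D(p_i;\cdot)$ over $\cM$. The normalized rows of $A_kB$ belong to $\cM$, so the chain rule gives
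\[
D(\cP;\cQ)\ge\sum_is_i^{(k)}D(p_i;u_i).
\]
After Step~2 the new tensor $\cQ'$ has rows $s_i^{(k)}w_{c_k(i)}$, so it is non-negative and normalized. Proposition~\ref{prop:row}, applied to the coordinate functions on the support of $p_i$, yields
\[
D(\cP;\cQ')=\sum_is_i^{(k)}\min_jD(p_i;w_j)\le D(\cP;\cQ)+\sum_is_i^{(k)}\min_jD_\cM(u_i;w_j).
\]
For any $\eta>0$, suitable codewords make the last sum at most $q(\cM,K_k)+\eta$.

Only $A_k$ has changed. It still has $r_k$ columns, and it is still non-negative in the case of NTD. We can therefore proceed to the next mode. For an unreduced mode we keep $A_k$ and let $c_k$ be the identity. At the end, row $i$ of every $A_k$ is $s_i^{(k)}$ times a vector that depends only on $c_k(i)$. The final tensor thus lies in $\mathcal B_c$, and the error of $\cP^c$ is no larger than its error. Let $\eta\to0$ and take the infimum over $\cQ$.

\emph{Lower bound.} The quantity $\inf_{w_1,\dots,w_K}\E_\mu\min_jD(u;w_j)$ is concave in $\mu$ and invariant under permutations of the coordinates. Hence the supremum defining $\Delta^+$ can be restricted to permutation-invariant $\mu$. Choose such distributions $\mu_1,\dots,\mu_{d-1}$. Each defines a pair $(X_k,Z)$ by $X_k\sim\mu_k$ and $\Pr(Z=z\mid X_k=u)=u_z$, and in each pair $Z$ is uniform on $[r]$.

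Couple the pairs so that $X_1,\dots,X_{d-1}$ are independent given $Z$, and put $X_d=Z$. The law $\cP$ of $X$ is a sum of $r$ non-negative rank-$1$ tensors. For any $c$,
\[
H(X\mid\hat X)\le H(Z\mid\hat X_d)+\sum_{k<d}H(X_k\mid Z,\hat X_k).
\]
By~\eqref{eq:error}, $D(\cP;\cP^c)\ge\sum_{k<d}I(X_k;Z\mid\hat X_k)$. The $k$th term equals $\E D(X_k;w_{\hat X_k})$, where $w_j$ is the law of $Z$ given $\hat X_k=j$. It is therefore at least the optimal cost of $\mu_k$ with $K_k$ codewords. Take the supremum over each $\mu_k$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}

For $n\ge1$, let $\mathbf k$ range over the vectors of $r$ non-negative integers with sum $n$. Define
\[
S_n=\sum_{\mathbf k}\binom n{\mathbf k}\prod_i\Bigl(\frac{k_i}n\Bigr)^{k_i},\qquad
\mu_n(\mathbf k/n)=\frac1{S_n}\binom n{\mathbf k}\prod_i\Bigl(\frac{k_i}n\Bigr)^{k_i},
\]
and put $S_0=1$. The multinomial theorem gives $\E_{\mu_n}e^{-nD(u;w)}=1/S_n$ for every $w\in\Sx_r$. So any $K$ codewords satisfy $\E_{\mu_n}e^{-n\min_jD(u;w_j)}\le K/S_n$. By Jensen's inequality, writing $\Delta^+=\Delta^+(r,K)$,
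\[
S_n\le Ke^{n\Delta^+}\qquad(n\ge0).
\]
We have $\Delta^+>0$, by considering $K+1$ distinct points, and $\Delta^+\le\log r$, by using the uniform vector as a codeword. Choose $x\in(0,1)$ with $(1-1/r)\gamma(x)=\Delta^+$. The series in~\eqref{eq:gamma} shows that $\gamma(x/\sqrt r)\le\gamma(x)/r=\gamma(x)-\Delta^+$. Taking the $r$th power of~\eqref{eq:tree}, we get
\[
x^{-r}=\sum_{n\ge0}S_n\frac{(n/e)^n}{n!}e^{-n\gamma(x)}
\le K\sum_{n\ge0}\frac{(n/e)^n}{n!}e^{-n\gamma(x/\sqrt r)}=\frac{K\sqrt r}x .
\]
Hence $x\ge(K\sqrt r)^{-1/(r-1)}$, and the claim follows since $\gamma$ is increasing.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:few}}

Let $m=\dim\cM\ge1$ and fix $u\in\cM$. For $w\in\cM$, let $t(w)$ be the largest $t\in[0,1]$ with $w\in tu+(1-t)\cM$. Every non-negative affine function satisfies $\ell(w)\ge t(w)\ell(u)$, so $D_\cM(u;w)\le-\log t(w)$.

If $w$ is uniform on $\cM$, then $\Pr(t(w)\ge t)=(1-t)^m$. In other words, $-m\log(1-t(w))$ is a standard exponential variable. Take $K$ independent uniform codewords and let $Y$ be the maximum of these $K$ variables. Then
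\[
\E\min_jD_\cM(u;w_j)\le\E\bigl[-\log(1-e^{-Y/m})\bigr]\le\E\log(1+m/Y)\le\log\bigl(1+m\,\E[1/Y]\bigr).
\]
Splitting the integral at $\frac12\log K$, and using $(1-e^{-s})^2\le s^2$ below that point, we find
\[
\E[1/Y]=\int_0^\infty\frac{(1-e^{-s})^K}{s^2}\,\mathrm ds\le\frac{\log K}2\,e^{-(K-2)/\sqrt K}+\frac2{\log K}\le\frac{C_1}{\log K}.
\]
Averaging over $u\sim\mu$ shows that some choice of codewords attains the bound.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cover}}

We may assume that $m\ge1$ and that $\cM\subset\R^m$ has non-empty interior. Put $\delta=\varepsilon/15$. Definition~\eqref{eq:ball} gives
\begin{align}\label{eq:mono}
\ell(w)\le a\,\ell(w')\text{ and }\ell(z)\le b\,\ell(z')\text{ for all }\ell
\quad\Longrightarrow\quad B(w,z)\subset\sqrt{ab}\,B(w',z').
\end{align}

\emph{Moving a point inward.} We claim that for each $u\in\cM$ there is $z\in\cM$ such that $\bar u=(1-\delta)u+\delta z$ is an interior point and
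\begin{align}\label{eq:good}
\vol B(\bar u,z)\ge8^{-m}\vol B(\bar u).
\end{align}
The map $w\mapsto B(w)$ has a compact graph, so $\vol B(w)$ is upper semicontinuous. Choose $z_1\in\cM$ to maximize $\vol B((1-\delta)u+\delta z_1)$. Call the maximum $\Lambda$ and put $u'=(1-\delta)u+\delta z_1$. We have $\Lambda>0$, because $B(w)$ has positive volume at interior points.

Consider the convex set $\Omega=\{(h,z):z\in\cM,\ h\in B(u',z)\}$. It contains $\{0\}\times\cM$ and projects onto $B(u')$. By convexity, its fibre over each $h\in\frac12B(u')$ contains a translate of $\frac12\cM$. Hence $\vol\Omega\ge4^{-m}\Lambda\vol\cM$. By Fubini's theorem, some $z_2\in\cM$ satisfies $\vol B(u',z_2)\ge4^{-m}\Lambda$.

Put $z=(z_1+z_2)/2$. Then $\ell(u')\le2\ell(\bar u)$ and $\ell(z_2)\le2\ell(z)$, so~\eqref{eq:mono} gives $\vol B(\bar u,z)\ge8^{-m}\Lambda$. The maximality of $\Lambda$ yields~\eqref{eq:good}. The point $\bar u$ is interior, since otherwise $B(\bar u,z)$ would lie in a hyperplane.

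\emph{A region of large measure.} Define $E(u)=\bar u+\frac12\sqrt\delta\,B(\bar u,z)$. As $\delta\ell(z)\le\ell(\bar u)$, every $w\in E(u)$ satisfies
\begin{align}\label{eq:region}
\bigl(\ell(w)-\ell(\bar u)\bigr)^2\le\frac\delta4\,\ell(\bar u)\ell(z),\qquad
\frac12\ell(\bar u)\le\ell(w)\le\frac32\ell(\bar u).
\end{align}
Thus $E(u)\subset\operatorname{int}\cM$, and~\eqref{eq:mono} gives $B(w)\subset\sqrt{3/2}\,B(\bar u)$ on $E(u)$. Using~\eqref{eq:good} and then~\eqref{eq:bm},
\[
\lambda_\cM(E(u))\ge\frac{m!}{(2\pi)^m}\Bigl(\frac{\sqrt\delta}{16}\Bigr)^m\Bigl(\frac23\Bigr)^{m/2}\vol B(\bar u)\,\vol B(\bar u)^\circ\ge\Bigl(\frac{\sqrt\delta}{40}\Bigr)^m.
\]
By~\eqref{eq:blmr}, a family of pairwise disjoint regions has at most $(1600/\delta)^{m/2}=(C_0/\varepsilon)^{m/2}$ members. Take a largest such family $E(u_1),\dots,E(u_N)$, and let $W=\{\bar u_1,\dots,\bar u_N\}$.

\emph{The covering property.} Given $u\in\cM$, there are $j$ and $w\in E(u)\cap E(u_j)$. By~\eqref{eq:region}, $\ell(\bar u)\le2\ell(w)\le3\ell(\bar u_j)$. Fix a measurement $(\ell_y)$, discard the functions that vanish identically, and define the seminorm $\|h\|^2=\sum_y\dot\ell_y(h)^2/\ell_y(\bar u_j)$. Since the $\ell_y$ have sum $1$, \eqref{eq:region} gives
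\[
\|w-\bar u_j\|^2\le\delta/4,\qquad\|w-\bar u\|^2\le3\delta/4.
\]
Moreover, $u-\bar u=\delta(u-z)$, so
\[
\|u-\bar u\|^2\le3\delta^2\sum_y\frac{\ell_y(u)^2+\ell_y(z)^2}{(1-\delta)\ell_y(u)+\delta\ell_y(z)}\le3\delta^2\Bigl(\frac1{1-\delta}+\frac1\delta\Bigr)\le6\delta.
\]
The triangle inequality gives $\|u-\bar u_j\|^2\le(\frac12+\frac{\sqrt3}2+\sqrt6)^2\delta\le15\delta=\varepsilon$. The left-hand side is the $\chi^2$ divergence of $(\ell_y(u))_y$ from $(\ell_y(\bar u_j))_y$, which dominates the KL divergence. The index $j$ does not depend on the measurement, so $D_\cM(u;\bar u_j)\le\varepsilon$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:stable}}

\emph{One coordinate.} For $k\ge0$, let $\nu_k$ be the probability measure $(ev/k)^k\nu(\mathrm dv)$, with $\nu_0=\nu$. By~\eqref{eq:moments}, its mean is
\[
M(k)=\exp\int_k^{k+1}\log t\,\mathrm dt,
\]
and its second moment is $M(k)M(k+1)$. Concavity of the logarithm gives $\sqrt{k(k+1)}\le M(k)\le k+\frac12$. Therefore
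\begin{align}\label{eq:var1}
\Var_{\nu_k}V\le(k+\tfrac12)(k+\tfrac32)-k(k+1)=k+\tfrac34.
\end{align}
For $k>0$, Jensen's inequality gives $1/M(k)\le\int_k^{k+1}\mathrm dt/t$, and hence
\[
M'(k)=M(k)\log(1+1/k)\ge1.
\]
So $\phi(k)=M(k)-k$ is continuous and non-decreasing on $[0,\infty)$, with values in $[0,\frac12]$.

Differentiating~\eqref{eq:moments} shows that, under $\nu_k$ with $k>0$, the variable $\log V$ has mean $\log k$ and variance $1/k$, and its covariance with $V$ is $M(k)\log(1+1/k)\ge1$. Put $\kappa(k,v)=k\log(k/v)-k+v\ge0$. Then
\begin{align}\label{eq:var2}
\Var_{\nu_k}\kappa(k,V)\le(k+\tfrac34)-2k+k=\tfrac34 .
\end{align}
For $k=0$ we have $\kappa(0,v)=v$, and~\eqref{eq:var2} is~\eqref{eq:var1}.

\emph{A change of measure.} Let $V_1,\dots,V_r$ be independent with law $\nu$, and let $\E$ denote expectation under this product law. Put
\[
T=\sum_iV_i,\qquad G=\prod_{i:u_i>0}(V_i/u_i)^{u_i},\qquad R=G-\tau T.
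\]
The divergence from $u$ to $(V_1,\dots,V_r)/T$ is $\log(T/G)$. So the probability to be bounded is
\begin{align}\label{eq:p}
p:=\lambda_x\{w:D(u;w)\le\gamma(x)\}=x^r\,\E\bigl[e^{\tau T}\mathbf 1\{R\ge0\}\bigr].
\end{align}
By~\eqref{eq:moments}, $\E G^n=(n/e)^n$ for all real $n\ge0$, so $G$ has law $\nu$. For real $n>0$, let $\Pr_n$ have density
\[
(eG/n)^n=e^{G-\kappa(n,G)}
\]
with respect to the product law. Under $\Pr_n$ the $V_i$ are independent with laws $\nu_{nu_i}$, and $G$ has law $\nu_n$. The mean of $R$ under $\Pr_n$ is
\[
\rho(n)=(1-\tau)n+\phi(n)-\tau\sum_i\phi(nu_i).
\]

\emph{Choosing $n$.} The function $\rho$ is continuous on $[0,\infty)$, and
\[
\rho(0)\le\tfrac12,\qquad\rho(n)\ge(1-\tau)n-\tfrac r2,\qquad\rho(n')-\rho(n)\le(1-\tau)(n'-n)+\tfrac12\quad(n'\ge n).
\]
Let $n_1$ be the first point where $\rho=14\sqrt r+1$, and let $n_0>0$ be the last point before $n_1$ where $\rho=14\sqrt r$. On $J=[n_0,n_1]$ the function $\rho$ stays between these two values, and
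\begin{align}\label{eq:J}
n_1-n_0\ge\frac1{2(1-\tau)},\qquad n_1\le\frac{15r}{1-\tau}.
\end{align}
We have the identities
\[
R=(1-\tau)G-\tau(T-G),\qquad T-G=\sum_i\kappa(nu_i,V_i)-\kappa(n,G).
\]
Let $n\in J$. By~\eqref{eq:var1} and~\eqref{eq:J}, the standard deviation of $(1-\tau)G$ under $\Pr_n$ is at most $4\sqrt r$. By~\eqref{eq:var2}, that of $T-G$ is at most $\sqrt{3r/4}+\sqrt{3/4}\le2\sqrt r$. Thus the standard deviation of $R$ is at most $6\sqrt r$. Chebyshev's inequality shows that the event $F=\{0\le R\le29\sqrt r\}$ has $\Pr_n(F)\ge1-36/196>3/4$.

\emph{Averaging over $n$.} For fixed $G$, the function $n\mapsto\kappa(n,G)$ is non-negative and has second derivative at least $1/n_1$ on $J$. So it is at least $(n-n_*)^2/(2n_1)$, where $n_*$ is its minimizer on $J$. Consequently $\int_Je^{-\kappa(n,G)}\mathrm dn\le\sqrt{2\pi n_1}$. On $F$ we have $G\le\tau T+29\sqrt r$, and~\eqref{eq:p} gives
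\[
\frac34(n_1-n_0)\le\int_J\Pr\nolimits_n(F)\,\mathrm dn\le\sqrt{2\pi n_1}\;\E\bigl[e^G\mathbf 1_F\bigr]\le\sqrt{2\pi n_1}\;e^{29\sqrt r}x^{-r}p.
\]
Finally, $1-\tau=1-(1-x)e^x\le x^2$. Together with~\eqref{eq:J}, this yields
\[
p\ge\frac{3\,e^{-29\sqrt r}}{8\sqrt{30\pi r}}\cdot\frac{x^r}{\sqrt{1-\tau}}\ge e^{-32\sqrt r}x^{r-1}.\tag*{$\square$}
\]

\section{Theoretical Remarks}\label{app:remarks}

\paragraph{Reordering is necessary}
Let $r$ divide $I$, and let $\cP$ be uniform on the pairs $(i,j)\in[I]^2$ with $i\equiv j\pmod r$. This matrix has non-negative rank $r$. If $c_1$ cuts $[I]$ into $K$ intervals, the joint law of $\hat X_1$ and $X_1\bmod r$ is within $1/I$ of the product of its marginals in every entry. For fixed $K$ it follows that $I(\hat X_1;\hat X_2)\to0$ as $I\to\infty$, uniformly over the intervals. The error~\eqref{eq:error}, which equals $\log r-I(\hat X_1;\hat X_2)$, then tends to $\log r$, however large $K$ is.

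\paragraph{The simplex has the largest Fisher--Rao volume}
Let $\cM$ be an $m$-dimensional compact convex set of probability vectors on any finite set, with Fisher information matrix $F(w)$ in affine coordinates. If $h\in B(w,z)$, then $\sum_yh_y^2/w_y\le\sum_yz_y=1$. So $B(w)$ lies in the Fisher unit ball, and $\vol B(w)^\circ\ge\omega_m\sqrt{\det F(w)}$, where $\omega_m$ is the volume of the Euclidean unit ball. By~\eqref{eq:blmr},
\[
\int_\cM\sqrt{\det F(w)}\,\mathrm dw\le\frac{(2\pi)^m}{m!\,\omega_m}=\frac{\pi^{(m+1)/2}}{\Gamma((m+1)/2)}.
\]
The right-hand side is the value for $\Sx_{m+1}$.

\paragraph{Sequential prediction on any convex set}
Suppose that in each of $n\ge m$ rounds a learner picks $\hat w_t$ from an $m$-dimensional compact convex set $\cM$ and then receives $\log f_t(\hat w_t)$, where $f_t$ is an arbitrary positive affine function. Take $W$ from Proposition~\ref{prop:cover} with $\varepsilon=m/n$. Let $\hat w_t$ be the mean of the points $w\in W$ with weights proportional to $\prod_{s<t}f_s(w)$. Then $\prod_tf_t(\hat w_t)=|W|^{-1}\sum_{w\in W}\prod_tf_t(w)$, and Proposition~\ref{prop:row} gives
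\[
\max_{u\in\cM}\sum_t\log f_t(u)-\sum_t\log f_t(\hat w_t)\le\log|W|+n\varepsilon\le\frac m2\log\frac nm+7m.
\]
The general exponential-weights bound has leading term $m\log n$~\cite{hak}. The leading term $\frac m2\log n$, which is optimal for the simplex~\cite{oc}, is thus attainable on every convex set.

\begin{thebibliography}{99}
\small
\bibitem{amari} S.~Amari. \emph{Information Geometry and Its Applications}. Springer, 2016.
\bibitem{afm} S.~Arya, G.~D. da Fonseca, and D.~M. Mount. Economical convex coverings and applications. In \emph{SODA}, 2023.
\bibitem{brw} A.~Barron, T.~Roos, and K.~Watanabe. Bayesian properties of normalized maximum likelihood and its fast computation. In \emph{ISIT}, 2014.
\bibitem{bt} E.~Bedford and B.~A. Taylor. The complex equilibrium measure of a symmetric convex set in $\R^n$. \emph{Trans. Amer. Math. Soc.}, 294, 1986.
\bibitem{bhatt} A.~Bhatt, B.~Nazer, O.~Ordentlich, and Y.~Polyanskiy. Information-distilling quantizers. \emph{IEEE Trans. Inform. Theory}, 67, 2021.
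\bibitem{blmr} D.~Burns, N.~Levenberg, S.~Ma'u, and Sz.~R\'ev\'esz. Monge--Amp\`ere measures for convex bodies and Bernstein--Markov type inequalities. \emph{Trans. Amer. Math. Soc.}, 362:6325--6340, 2010.
\bibitem{cc} P.~Clifford and I.~Cosma. A simple sketching algorithm for entropy estimation over streaming data. In \emph{AISTATS}, 2013.
\bibitem{corless} R.~M. Corless, G.~H. Gonnet, D.~E.~G. Hare, D.~J. Jeffrey, and D.~E. Knuth. On the Lambert $W$ function. \emph{Adv. Comput. Math.}, 5, 1996.
\bibitem{cover} T.~M. Cover. An algorithm for maximizing expected log investment return. \emph{IEEE Trans. Inform. Theory}, 30, 1984.
\bibitem{dp} F.~Dai and A.~Prymak. Optimal polynomial meshes exist on any multivariate convex domain. \emph{Found. Comput. Math.}, 24, 2024.
\bibitem{hosvd} L.~De Lathauwer, B.~De Moor, and J.~Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21, 2000.
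\bibitem{dhillon} I.~S. Dhillon, S.~Mallela, and D.~S. Modha. Information-theoretic co-clustering. In \emph{KDD}, 2003.
\bibitem{gs} K.~Ghalamkari and M.~Sugiyama. Fast Tucker rank reduction for non-negative tensors using mean-field approximation. In \emph{NeurIPS}, 2021. arXiv:2103.02898.
\bibitem{hak} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem{huang} K.~Huang and N.~D. Sidiropoulos. Kullback--Leibler principal component for tensors is not NP-hard. arXiv:1711.07925, 2017.
\bibitem{jegelka} S.~Jegelka, S.~Sra, and A.~Banerjee. Approximation algorithms for Bregman co-clustering and tensor clustering. arXiv:0812.0389, 2008.
\bibitem{kt} A.~Kartowsky and I.~Tal. Greedy-merge degrading has optimal power-law. \emph{IEEE Trans. Inform. Theory}, 65, 2019.
\bibitem{kim} Y.-D. Kim and S.~Choi. Nonnegative Tucker decomposition. In \emph{CVPR}, 2007.
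\bibitem{kuperberg} G.~Kuperberg. From the Mahler conjecture to Gauss linking integrals. \emph{Geom. Funct. Anal.}, 18:870--892, 2008.
\bibitem{leplat} V.~Leplat. Joint majorization-minimization for nonnegative CP and Tucker decompositions under $\beta$-divergences: unfolding-free updates. arXiv:2602.14683, 2026.
\bibitem{nnr} M.~Nasz\'odi, F.~Nazarov, and D.~Ryabogin. Fine approximation of convex bodies by polytopes. \emph{Amer. J. Math.}, 142, 2020.
\bibitem{oc} E.~Ordentlich and T.~M. Cover. The cost of achieving the best portfolio in hindsight. \emph{Math. Oper. Res.}, 23, 1998.
\bibitem{st} G.~Samorodnitsky and M.~S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.
\bibitem{shtarkov} Yu.~M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inform. Transm.}, 23, 1987.
\bibitem{sw} W.~Szpankowski and M.~J. Weinberger. Minimax pointwise redundancy for memoryless models over large alphabets. \emph{IEEE Trans. Inform. Theory}, 58, 2012.
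\bibitem{tal} I.~Tal. On the construction of polar codes for channels with moderate input alphabet sizes. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem{tang} J.~Tang. \emph{Divergence Covering}. PhD thesis, MIT, 2022.
\end{thebibliography}

\end{document}
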